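\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nt}{N_{\rm T}}
\newcommand{\nc}{N_{\rm C}}
\DeclareMathOperator{\rmse}{RMSE}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{\bf The Price of Unbiasedness\\ for Synthetic Control Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic Control (SC) estimators are biased even when treatment is randomly assigned. We determine how much accuracy must be given up to remove this bias exactly. Take any estimator that puts nonnegative weights on the controls, chosen in any way from the assignment and the pre-treatment data. If units are treated independently with probability at most $p$, we construct an exactly unbiased estimator whose root-mean-squared error is at most $1/(1-p)$ times that of the original, simultaneously for all potential outcomes. This factor is best possible. For convex weights and one treated unit out of $N$, a closed-form correction achieves the factor $N/(N-1)$. When a fixed fraction $p$ of the units is treated, the optimal factor is $1+p+O(p^{3/2})$. The results hold in finite samples and need no outcome model, no condition on the pre-treatment fit, and no stability of the weights. In contrast, obtaining unbiasedness by constraining the convex weights, as the existing unbiased SC estimator does, can inflate the error by an infinite factor.
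\end{abstract}

\section{INTRODUCTION}

Synthetic Control (SC) methods \citep{ag,adh} compare treated units with a weighted average of controls chosen to match their pre-treatment outcomes. \citet{bisw} showed that random assignment does not make this comparison unbiased, because some units are used as controls more heavily than others. Their Modified Unbiased Synthetic Control (MUSC) estimator removes the bias by constraining the weights so that all units are used equally. They report that the obvious alternative, subtracting an estimate of the bias, has poor root-mean-squared error (RMSE). Their efficiency guarantee is relative to the difference in means (DiM), and it requires a randomly chosen treatment date in a long stationary panel. This leaves open the question facing a researcher who would otherwise use SC: how much of its accuracy does unbiasedness cost?

We show that when a small share of the units is treated, it costs almost nothing. Our criterion is that a single unbiased estimator must have RMSE at most $C$ times that of SC at \emph{every} configuration of potential outcomes. In particular, it must be exact wherever SC is exact. With one treated unit out of $N$ we obtain $C=N/(N-1)$, or about two percent for the fifty US states. With independent assignment at any rate $p$ we obtain $C=1/(1-p)$. With complete randomization of a fraction $p$ of the units we obtain $C=1+p+O(p^{3/2})$. Lower bounds over all unbiased estimators, linear or not, match the second constant exactly and the other two to first order. The proofs never use how the weights were computed, so the results also cover matching \citep{ai}, entropy balancing \citep{hain}, and stable balancing weights \citep{zub}.

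We call the corrected SC estimator the Exactly Debiased Synthetic Control (EDSC) estimator. Table~\ref{tab} illustrates it in a five-unit example. When the pre-treatment pattern continues, SC and EDSC make no error, while MUSC does. When one unit breaks from the pattern, SC is biased and EDSC is not.

\begin{table}[htbp]\centering
\caption{Bias and RMSE in the Example of Section~\ref{sec:ex}}\label{tab}
\begin{tabular}{llcccc}
\toprule
Untreated outcomes & & DiM & SC & MUSC & EDSC\\ \midrule
$(-1,-1,0,1,1)$ & Bias & 0 & 0 & 0 & 0\\
 & RMSE & 1.118 & 0 & 0.224 & 0\\
$(-1,-1,1,1,1)$ & Bias & 0 & 0.200 & 0 & 0\\
 & RMSE & 1.225 & 0.447 & 0.548 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

Our second contribution is to identify what these guarantees depend on. First, the original weights must be restricted. If they may extrapolate freely, there are estimators for which no finite $C$ exists, which gives the nonnegativity constraint of SC a design-based rationale. Second, the corrected weights must be allowed to be negative. Every unbiased estimator with convex weights, including MUSC, can be infinitely worse than SC. Third, the design matters. Under matched-pair randomization the best factor can grow like $\sqrt N$.

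This article builds on \citet{bisw}, from whom we take the framework, the estimand, and the characterization of the bias. \citet{chen} gives model-free guarantees for SC under random timing, and \citet{az} and \citet{dou} optimize the choice of treated units. We also contribute to the literature on bias from covariate adjustment \citep{freedman,lin}. Unbiased estimators based on sample splitting or on leaving units out are developed by \citet{mickey}, \citet{am}, \citet{wu}, and \citet{ghadiri}, and \citet{spiess} characterizes unbiased estimators in such terms. The closest results are those of \citet{cma}, who remove the bias of linear regression adjustment without changing its limit distribution, and \citet{loora}, who derive the exact variance and asymptotic efficiency of a leave-one-out ridge adjustment. Those papers concern linear regression and the average effect over all units, and their formal comparison with the biased estimator is asymptotic. In one simulation in the preprint version of \citet{cma}, the correction doubles the RMSE. To our knowledge, no earlier result bounds the risk of an exactly unbiased estimator by a constant multiple of that of SC or matching at every finite population.

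Several of our tools have antecedents. Our main correction is a martingale transform in the sense of \citet{burk}. \citet{song} uses martingales that reveal the assignment to obtain concentration bounds, and \citet{bh} remove bias by subtracting averages over counterfactual assignments. For complete randomization we use a form of the lemma of \citet{sauer} and \citet{shelah}. Our lower bounds average over a prior on the outcomes, in the tradition of \citet{gj}.

\section{SETUP}

There are $N$ units. In the treated period, unit $j$ has fixed potential outcomes $Y_j(0)$ and $Y_j(1)$, and we abbreviate $y_j=Y_j(0)$. The treated set $S\subseteq\{1,\dots,N\}$ is drawn from a known distribution. We observe $Y_j=Y_j(1)$ for $j\in S$ and $Y_j=y_j$ otherwise. Pre-treatment outcomes and covariates are fixed and known, and nothing links them to the potential outcomes. Statements about all $S$ refer to sets with positive probability.

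\subsection{Estimand}

The estimand is the total effect on the treated,
\[
\tau=\sum_{j\in S}\bigl(Y_j(1)-Y_j(0)\bigr).
\]
An estimator $\tilde\tau$ is \emph{unbiased} if $\E[\tilde\tau-\tau]=0$ for all potential outcomes, and $\rmse(\tilde\tau)=\E[(\tilde\tau-\tau)^2]^{1/2}$. Our results are unchanged when estimand and estimators are divided by a constant. When $|S|$ is fixed, they therefore apply to the average effect on the treated. When all units have the same treatment probability, an unbiased estimator divided by $\E|S|$ is also unbiased for the average effect over all units.

\subsection{Assumptions}

We study two alternative assumptions on the design.

\begin{assumption}\label{as:cr}{\sc (Complete Randomization)}
The set $S$ is uniform over the sets of size $\nt\ge1$. We write $\nc=N-\nt$ and $p=\nt/N$.
\end{assumption}

This is the design in \citet{bisw}, whose main case is $\nt=1$.

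\begin{assumption}\label{as:b}{\sc (Bounded Conditional Propensities)}
There is $p<1$ such that $\PP(j\in S\mid S\setminus\{j\})\le p$ for every $j$.
\end{assumption}

Assumption~\ref{as:b} holds for independent assignment with possibly unequal probabilities $p_j\le p$. It continues to hold after conditioning on a budget constraint $|S|\le \ell$.

\subsection{Weighting Estimators}

A \emph{weighting estimator} has the form
\begin{equation}\label{eq:est}
\hat\tau=M_0(S)+\sum_{j=1}^N M_j(S)Y_j,\qquad M_j(S)=1\ \text{ for } j\in S.
\end{equation}
The functions $M_0,\dots,M_N$ are defined at every assignment. They may depend on the pre-treatment data in any way, but not on the treated-period outcomes. The estimation error is
\begin{equation}\label{eq:err}
e(S)=\hat\tau-\tau=M_0(S)+\sum_{j=1}^N M_j(S)y_j .
\end{equation}
The \emph{control weights} are $w_j(S)=-M_j(S)$ for $j\notin S$. We call them \emph{convex} if they are nonnegative and sum to $|S|$. The SC estimator has $M_0=0$ and, whenever there is a control, uses convex weights that minimize $\sum_t(\sum_jM_j(S)Y_{jt})^2$, where the $Y_{jt}$ are pre-treatment outcomes. Versions with an intercept \citep{di}, a penalty, or a separate synthetic control for each treated unit also have convex weights.

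\subsection{The Price of Unbiasedness}

The \emph{price of unbiasedness} $\rho(\hat\tau)$ is the infimum of the numbers $C$ for which some unbiased estimator $\tilde\tau$ satisfies
\begin{equation}\label{eq:price}
\rmse(\tilde\tau)\le C\,\rmse(\hat\tau)\qquad\text{for all potential outcomes.}
\end{equation}
Here $\tilde\tau$ may be nonlinear or randomized. Because \eqref{eq:price} holds pointwise, its square can be averaged over any model for the outcomes and any distribution of the treatment date. Every bound on the assignment-averaged risk of SC, for example under a factor model, thus carries over to $\tilde\tau$ with the factor $C$. If the model is wrong, $\tilde\tau$ is still unbiased.

\section{PROPERTIES}

Section~\ref{sec:ex} previews the results in an example, and Section~\ref{sec:op} describes the common form of our corrections. Sections~\ref{sec:one}--\ref{sec:cr} bound the price for each design, and Section~\ref{sec:low} gives lower bounds. Section~\ref{sec:musc} returns to MUSC. Proofs not given in the text are in Appendix~\ref{app:proofs}.

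\subsection{A Motivating Example}\label{sec:ex}

Five units have pre-treatment outcomes $Y_{jt}=\gamma_j\beta_t$, where $\gamma=(-1,-1,0,1,1)$ and the $\beta_t$ average to zero but do not all vanish. One unit is treated at random. SC fits every unit perfectly. It matches units 1 and 2 to each other, and likewise units 4 and 5. For unit 3 we break the tie by putting weight $1/4$ on each of the others. Unit 3 is never used as a control, so SC is biased.

An unbiased weighting estimator has to use unit 3. When unit 1 is treated, MUSC puts weight $3/4$ on unit 2 and $1/4$ on unit 3, which spoils the fit. EDSC instead puts the weights
\[
\tfrac{14}{16},\quad \tfrac4{16},\quad -\tfrac1{16},\quad -\tfrac1{16}
\]
on units $2,3,4,5$. The small negative weights offset the use of unit 3 and restore the perfect fit. Both estimators treat units 2, 4 and 5 symmetrically and keep the SC weights for unit 3.

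\subsection{Debiasing Operators}\label{sec:op}

We build the corrected weights at the realized assignment as linear combinations of the original weights at \emph{all} assignments. Give functions of $S$ the norm $\|f\|=\E[f(S)^2]^{1/2}$, and let $\|A\|$ be the corresponding norm of a linear operator $A$. We call $A$ a \emph{debiasing operator} if
\begin{equation}\label{eq:deb}
\E[Af]=0\ \text{ for every } f,\qquad (AM_j)(S)=1\ \text{ whenever } j\in S .
\end{equation}
The operator may depend on the weights and the design, but not on the treated-period outcomes.

\begin{lemma}\label{lem:transfer}
If $A$ is a debiasing operator, then $\tilde\tau=(AM_0)(S)+\sum_j(AM_j)(S)Y_j$ is unbiased, and $\rmse(\tilde\tau)\le\|A\|\rmse(\hat\tau)$ for all potential outcomes.
\end{lemma}

\begin{proof}
By the second condition, $\tilde\tau$ has the form \eqref{eq:est}. By \eqref{eq:err} and linearity its error is $Ae$, which has mean zero and norm at most $\|A\|\|e\|$.
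\end{proof}

Any linear identity that the weights satisfy at every assignment is preserved. In particular, the corrected control weights sum to $|S|$ if the original ones do, and a covariate that is always balanced stays balanced. The difficulty is to satisfy both parts of \eqref{eq:deb} with $\|A\|$ near one. Simple centering, $Af=f-\E f$, fails the second part: computing $\E e$ requires the missing outcomes of the treated units.

\subsection{A Single Treated Unit}\label{sec:one}

For $\nt=1$, let $W_{ij}=w_j(\{i\})$ for $j\ne i$, and $W_{ii}=0$. Convex weights make $W$ a stochastic matrix.

\begin{theorem}\label{thm:one}
Suppose Assumption~\ref{as:cr} holds with $\nt=1$ and $N\ge3$, and the weights are convex. Let
\[
d=N\bigl((N-1)I+W^\top\bigr)^{-1}\mathbf 1 .
\]
When unit $i$ is treated, let $\tilde\tau$ use the control weights
\begin{equation}\label{eq:closed}
\widetilde W_{ij}=d_iW_{ij}+d_j-1,\qquad j\neq i,
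\end{equation}
and the intercept $d_iM_0(\{i\})-N^{-1}\sum_l d_lM_0(\{l\})$. Then $\tilde\tau$ is unbiased, and for all potential outcomes
\[
\rmse(\tilde\tau)\le\frac N{N-1}\rmse(\hat\tau).
\]
\end{theorem}

The correction multiplies the error at assignment $i$ by $d_i$ and then centers. The proof shows that $0\le d_i\le N/(N-1)$, even if every unit puts all its weight on the same control. If $W$ is already doubly stochastic, then $d=\mathbf 1$ and the weights do not change. In every case the negative weights in a row of \eqref{eq:closed} total at most one in absolute value. For $N\ge4$, the unbiased variance estimator in Proposition~1 of \citet{bisw} applies to $\tilde\tau$, since its proof uses the row sums of the weights and not their signs.

\subsection{Independent Assignment}\label{sec:b}

With many treated units, \eqref{eq:deb} imposes $|S|$ restrictions at each of exponentially many assignments, and rescaling no longer suffices. The next theorem is our main result.

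\begin{theorem}\label{thm:b}
Suppose Assumption~\ref{as:b} holds and all control weights are at least $\omega>-1$. Then there is an unbiased weighting estimator $\tilde\tau$ such that, for all potential outcomes,
\[
\rmse(\tilde\tau)\le\frac{\sd(\hat\tau-\tau)}{(1-p)(1+\omega)} .
\]
In particular, $\rho(\hat\tau)\le1/(1-p)$ for every estimator with nonnegative control weights.
\end{theorem}

The bound involves only the standard deviation of the original error. The bias does not enter, however large it is.

The idea of the proof is to uncover the assignment one unit at a time. Define
\begin{equation}\label{eq:v}
v_j(S)=1-M_j(S),
\end{equation}
which is zero if $j$ is treated and at least $1+\omega$ otherwise. Let $\E_u$ denote expectation over the design given what has been revealed by time $u$. Give each unit a clock that runs at the rate $\E_uv_j$, and reveal whether the unit is treated when its clock reaches one. Heavily used controls thus tend to be revealed first. The clock of an unrevealed unit runs at rate at least $(1-p)(1+\omega)$, so all units are revealed by the time $U=1/((1-p)(1+\omega))$. The clock of a treated unit stops once it is revealed, and so ends at exactly one. Hence
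\begin{equation}\label{eq:A}
Af=\int_0^U(f-\E_uf)\,du
\end{equation}
satisfies $(AM_j)(S)=\int_0^U\E_uv_j\,du=1$ for all $j\in S$. The integrand is an orthogonal projection of $f$ with mean zero, so $A$ is a debiasing operator with norm at most $U$.

The conditional expectations in \eqref{eq:A} are exponentially large sums. They can be replaced by simulation without losing exact unbiasedness.

\begin{prop}\label{prop:alg}
Suppose units are treated independently with probabilities $p_j\in(0,p]$, where $p<1$, and the control weights lie in $[0,N]$. For every $\epsilon\in(0,1)$ there is a randomized unbiased estimator with
\[
\rmse(\tilde\tau)\le\frac{1+4\epsilon}{1-p}\sd(\hat\tau-\tau)
\]
for all potential outcomes. It evaluates the original weights at $O(N^2\epsilon^{-3}(1-p)^{-2})$ assignments.
\end{prop}

\subsection{Complete Randomization}\label{sec:cr}

When the number of treated units is fixed, the clocks can stall. Once all controls have been revealed, the remaining units are known to be treated, and their clocks stop short of one. The difficulty is real: Example~\ref{ex:pairs} in Appendix~\ref{app:ex} shows that the price is unbounded for another fixed-size design, matched pairs. For complete randomization it can be overcome.

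\begin{theorem}\label{thm:cr}
Suppose Assumption~\ref{as:cr} holds.

\noindent$(i)$ If the control weights lie in $[0,\bar w]$ for an integer $1\le\bar w\le\nc-3$, then
\[
\rho(\hat\tau)\le3\max\Bigl\{1,\frac{4\nt}{\nc-\bar w}\Bigr\}.
\]
In particular, $\rho(\hat\tau)\le6/(1-2p)$ for all convex weights if $N\ge2\nt+3$.

\noindent$(ii)$ If the weights are convex and $p\le1/20$, then
\[
\rho(\hat\tau)\le1+\min\bigl\{16p,\ p+200p^{3/2}\bigr\}.
\]
Both bounds are achieved by non-randomized weighting estimators.
\end{theorem}

Part $(i)$ also gives a bounded price in balanced experiments, provided the share of the total weight on any single control is bounded away from one. We have not optimized the numerical constants.

For part $(ii)$ we stop the clocks just before time one. Because the weights add up, at least half the units are then unrevealed, and no clock is more than $4p$ short. We make up the shortfall by setting aside a random reserve of units that absorbs fluctuations in the number treated. Outside the reserve Assumption~\ref{as:b} holds, so the clock construction applies again. A combinatorial matching argument removes the small discrepancies caused by the reserve itself.

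\subsection{Lower Bounds}\label{sec:low}

The leading constants above cannot be improved, even for the standard SC estimator and even by nonlinear corrections.

\begin{theorem}\label{thm:low}
$(i)$ If units are treated independently with common probability $p\in(0,1)$, the supremum of $\rho(\hat\tau^{\rm SC})$ over $N$ and over pre-treatment panels is $1/(1-p)$.

\noindent$(ii)$ Under Assumption~\ref{as:cr} with $\nc\ge3$, there is a pre-treatment panel for which
\[
\rho(\hat\tau^{\rm SC})\ge\Bigl(1-p+\frac{\nt+1}{(\nc-1)^{3/2}}\Bigr)^{-1}.
\]
\end{theorem}

For $p\le1/20$ the last bound is at least $1+p-3p^{3/2}$, because $\nc-1\ge0.9N$ and $1/N\le p$. Together with Theorem~\ref{thm:cr}, this shows that the worst-case price under complete randomization is $1+p+O(p^{3/2})$, uniformly in $N$.

\subsection{The Cost of Keeping the Weights Convex}\label{sec:musc}

No comparable guarantee is possible if the unbiased estimator must itself have convex weights. This is so even in the setting most favorable to SC, a factor model without noise.

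\begin{prop}\label{prop:musc}
Suppose Assumption~\ref{as:cr} holds with $\nt=1$ and $N\ge3$. Let the pre-treatment outcomes be $\gamma_j^\top\beta_t$, where the $\beta_t$ span $\mathbb R^R$, and let $y_j=\gamma_j^\top\beta$. Suppose the $\gamma_j$ are not all equal and each lies in the convex hull of the others. Then SC and EDSC have zero error for every $\beta$. Every unbiased weighting estimator with convex weights has mean squared error, averaged over $\beta\sim\mathcal N(0,I)$, at least
\[
\frac{\bigl(N^{-1}\sum_i\min_{j\ne i}|\gamma_i-\gamma_j|^2\bigr)^2}{4N^{-1}\sum_i|\gamma_i-\bar\gamma|^2},
\]
where $\bar\gamma$ is the average loading and $|\cdot|$ is the Euclidean norm.
\end{prop}

Thus MUSC fails \eqref{eq:price} for every finite $C$ as soon as one unit lacks an exact twin. For $\gamma=(0,\dots,0,1,2,2)$, its average risk stays above a fixed fraction of that of DiM as $N$ grows. For loadings on a regular grid in $[0,1]^R$ with the corners duplicated, the lower bound is of order $N^{-4/R}$. Convex unbiased weights therefore suffer from a curse of dimensionality that EDSC avoids.

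\section{CONCLUSION}

In experiments that treat a small share $p$ of the units, independently or by complete randomization, a researcher need not choose between the accuracy of SC and unbiasedness. Any convex weighting estimator can be made exactly unbiased at a proportional RMSE cost of about $p$, whatever the potential outcomes, and this cost is unavoidable in the worst case.

The guarantees concern risk averaged over the assignment, and estimators that are linear in the treated-period outcomes. Two questions about complete randomization remain open. We do not know whether the bound $N/\nc$, which holds for $\nt=1$, holds for all $\nt$. Nor do we have an analogue of Proposition~\ref{prop:alg}: like MUSC with several treated units, the construction in Theorem~\ref{thm:cr} involves all $\binom N{\nt}$ assignments.

\appendix
\section{ADDITIONAL RESULTS}\label{app:ex}

The first example shows that a restriction on the original weights is needed.

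\begin{example}[Unrestricted weights]\label{ex:neg}
Treat one of $N\ge3$ units at random. Let $a=(1,\dots,1,-(N-1))$, $M_0=0$, and $M_j(\{i\})=a_j/a_i$. The control weights sum to one, and they fit perfectly any pre-treatment panel orthogonal to $a$. The error is $a^\top y/a_i$, so the RMSE vanishes when $a^\top y=0$. An estimator satisfying \eqref{eq:price} with finite $C$ must be exact there too. Every possible data set is consistent with $a^\top y=0$, because one coordinate of $y$ is unobserved. That estimator therefore equals $\hat\tau$, which is biased since $\sum_i1/a_i\ne0$. Hence $\rho(\hat\tau)=\infty$.
\end{example}

The second shows that a restriction on the design is needed.

\begin{example}[Matched pairs]\label{ex:pairs}
There are $m+1$ pairs, numbered $0,\dots,m$. Independent fair coins select one treated unit in each pair. In pairs $1,\dots,m$, the first unit has weight zero when it is a control, and the second has weight one. The control in pair 0 receives the remaining weight, so the weights are convex. Set $M_0=0$.

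Apply Lemma~\ref{lem:dual} below with $J$ the union of pairs $1,\dots,m$. On each such pair, let $z=(2,0)$ if the first unit is treated and $z=(0,-1)$ otherwise. Then $\E\sum_jz_j=m/2$ and $\Gamma=GG^\top$, where column $b$ of $G$ is $(1,1/2)$ on pair $b$ and zero elsewhere. On each pair $M$ is $(1,-1)$ or $(0,1)$, so $G^\top M_J=\mathbf 1/2$ at every assignment. Thus $G^\top QG$, and hence $\Gamma^{1/2}Q\Gamma^{1/2}$, has the single nonzero eigenvalue $m/4$. It follows that $\rho(\hat\tau)\ge\sqrt m$.
\end{example}

\section{PROOFS}\label{app:proofs}

\subsection{A Single Treated Unit}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The spectral radius of $W$ is $1<N-1$, so $d$ is well defined. It is the unique fixed point of the map $x\mapsto(N\mathbf 1-W^\top x)/(N-1)$. For $x$ in the cube $[0,N/(N-1)]^N$ we have $0\le(W^\top x)_j\le N$, because $W_{jj}=0$ and $0\le W_{ij}\le1$. The map therefore sends the cube into itself, and by Brouwer's theorem $d$ lies in the cube.

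Identify $\{i\}$ with $i$, and let $(Af)(i)=d_if(i)-N^{-1}\sum_ld_lf(l)$. Then $\E[Af]=0$ and $\|A\|\le\max_id_i\le N/(N-1)$. The equation defining $d$ gives
\[
\frac1N\sum_ld_lM_j(l)=\frac{d_j-(W^\top d)_j}N=d_j-1 .
\]
Hence $(AM_j)(j)=1$, and $(AM_j)(i)=-\widetilde W_{ij}$ for $i\ne j$. Lemma~\ref{lem:transfer} proves the theorem.

For the remark on negative weights, summing the equations for $d$ gives $\sum_jd_j=N$. At most $N-1$ of the $d_j$ exceed one, each by at most $1/(N-1)$. So $\sum_j(1-d_j)_+=\sum_j(d_j-1)_+\le1$, and $\widetilde W_{ij}\ge-(1-d_j)_+$.
\end{proof}

\subsection{The Clock Process}

Let $B$ be a random subset of a finite set $H$. For $j\in H$, let $v_j\ge0$ be a function of $B$ that vanishes when $j\in B$, and let $a_j>0$ be a target. For each realization of $B$ we define a deterministic process in continuous time $u\ge0$.

The state consists of a set $\mathcal R$ of revealed units, initially empty, and clocks $\mu_j$, initially zero. The current \emph{cell} is the event $\{B':B'\cap\mathcal R=B\cap\mathcal R\}$. Every clock $\mu_j$ increases at a rate equal to the conditional mean of $v_j$ on the current cell. When the clock of an unrevealed unit reaches its target, that unit joins $\mathcal R$. Units that reach their targets together join together.

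The rates change at most $|H|$ times. By induction over these times, every $B'$ in the cell of $B$ at time $u$ generates the same history as $B$ up to time $u$. The cells at time $u$ therefore form a partition, and the clocks at time $u$ are constant on each cell. Let $\E_u$ be conditional expectation given this partition. It is an orthogonal projection and is piecewise constant in $u$. By construction,
\begin{equation}\label{eq:clock}
\mu_j(s)=\int_0^s(\E_uv_j)(B)\,du .
\end{equation}
If $j\in B$ has been revealed, then $v_j$ vanishes on the cell. Its clock therefore stays at exactly $a_j$.

\begin{lemma}\label{lem:clock}
Suppose that, for all $j$, $\PP(j\in B\mid B\setminus\{j\})\le q<1$, $v_j\ge\delta>0$ when $j\notin B$, and $a_j\le D$. Put $U=D/(\delta(1-q))$ and $K=U^{-1}\int_0^U\E_u\,du$. Then $K$ is a self-adjoint, positive semidefinite Markov operator that preserves the law of $B$, and
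\[
U\,(Kv_j)(B)=a_j\qquad\text{whenever }j\in B.
\]
\end{lemma}

\begin{proof}
The first assertions hold for any average of conditional expectations. While $j$ is unrevealed, the cell is an event determined by $B\setminus\{j\}$. So $j\notin B$ has conditional probability at least $1-q$, and clock $j$ runs at rate at least $\delta(1-q)$. Every unit is thus revealed by time $U$, and \eqref{eq:clock} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
Apply Lemma~\ref{lem:clock} with $B=S$, $v_j=1-M_j$, $a_j=D=1$, $q=p$ and $\delta=1+\omega$. The operator $A=U(I-K)$ is the one in \eqref{eq:A}. It satisfies $\E[Af]=0$, and $(AM_j)(S)=U(Kv_j)(S)=1$ for $j\in S$. The estimator in Lemma~\ref{lem:transfer} is therefore unbiased, with RMSE
\[
\|Ae\|\le\int_0^U\|e-\E_ue\|\,du\le U\sd(e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Identify $S$ with its indicator vector $X$. Put
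\[
m=\bigl\lceil4N^2\epsilon^{-3}(1-p)^{-2}\bigr\rceil,\qquad h=\frac{1+\epsilon}{(1-p)m},
\]
and draw independent assignments $X^1,\dots,X^m$ from the design, independently of $X$. Start with all clocks at zero and no unit revealed. In round $l$, let $Z^l$ equal $X$ on the revealed units and $X^l$ elsewhere. Add $hv_j(Z^l)$ to the clock of each \emph{unrevealed} unit $j$. Then reveal the units whose clocks are at least one. Let $1+o_j$ be the final value of clock $j$. This clock is frozen before $X_j$ is first used, so $o_j$ does not depend on $X_j$.

Let $X^{j\to0}$ and $X^{j\to1}$ denote $X$ with coordinate $j$ set to zero and one. Define
\[
\Delta_jf=(X_j-p_j)\bigl(f(X^{j\to1})-f(X^{j\to0})\bigr)=f(X)-\E[f(X)\mid X_{-j}]
\]
and
\begin{equation}\label{eq:mc}
Af=h\sum_{l=1}^m\bigl(f(X)-f(Z^l)\bigr)-\sum_{j=1}^N\frac{o_j\,\Delta_jf}{(1-p_j)\,v_j(X^{j\to0})}.
\end{equation}
Take $f=M_i$ with $X_i=1$. The first term equals $1+o_i$. In the second, $\Delta_jM_i=0$ for $j\ne i$, and $\Delta_iM_i=(1-p_i)v_i(X^{i\to0})$. Hence $AM_i=1$, and the estimator with coefficients $AM_0,\dots,AM_N$ has error $Ae$. It evaluates the weights at no more than $m+N+1$ assignments.

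Let $\mathcal G_l$ be generated by $X^1,\dots,X^{l-1}$ and the information revealed before round $l$. Given $\mathcal G_l$, the unrevealed coordinates of $X$ have their original independent laws. So $X$ and $Z^l$ have the same conditional law, and the first term in \eqref{eq:mc} has mean zero. Each summand in the second term is $X_j-p_j$ times a variable independent of $X_j$. Thus $\E[Ae]=0$.

Write $\sigma=\sd(e)$ and $g_l=\E[e(X)\mid\mathcal G_l]$, and take norms over all the randomness. Both $e(X)-g_l$ and $e(Z^l)-g_l$ have norm at most $\sigma$, and the latter are martingale differences. For $f=e$, the first term in \eqref{eq:mc} therefore has norm at most
\[
h(m+\sqrt m)\sigma\le\frac{(1+\epsilon)(1+\epsilon/2)}{1-p}\sigma\le\frac{1+2\epsilon}{1-p}\sigma .
\]
If $j$ is revealed, then $0\le o_j\le h(N+1)$. If not, then $|o_j|\le1$ and $h\sum_l(1-X^l_j)<1$. The last event is independent of $X$, and by Hoeffding's inequality it has probability at most $\exp(-m\epsilon^2(1-p)^2/2)\le\exp(-2N^2/\epsilon)$. Since $\|\Delta_je\|\le\sigma$ and $v_j(X^{j\to0})\ge1$, the second term has norm at most
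\[
\frac N{1-p}\Bigl(h(N+1)+\exp(-N^2/\epsilon)\Bigr)\sigma\le\frac{2\epsilon}{1-p}\sigma.\qedhere
\]
\end{proof}

\subsection{Complete Randomization}

We begin with a matching form of the Sauer--Shelah lemma. The argument is the standard linear-algebra one \citep{fp,smol}.

\begin{lemma}\label{lem:match}
Let $\mathcal D$ be a finite family of sets that is closed under taking subsets. For each $B\in\mathcal D$ fix a subset $\sigma(B)\subseteq B$. Then there is a permutation $\pi$ of $\mathcal D$ with $\pi(B)\cap B=\sigma(B)$ for all $B$.
\end{lemma}

\begin{proof}
The functions $g_C(B')=1\{C\subseteq B'\}$, $C\in\mathcal D$, form a basis of the functions on $\mathcal D$, because their matrix is unitriangular when sets are ordered by size. By inclusion--exclusion,
\[
f_B(B'):=1\{B'\cap B=\sigma(B)\}=\sum_{\sigma(B)\subseteq C\subseteq B}(-1)^{|C\setminus\sigma(B)|}g_C(B').
\]
This change of basis is triangular with diagonal entries $\pm1$. So the matrix $(f_B(B'))$ is nonsingular, and some term $\prod_Bf_B(\pi(B))$ in its determinant is nonzero.
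\end{proof}

The next lemma contains the reserve construction.

\begin{lemma}\label{lem:res}
Let $S$ be a uniform $r$-subset of $n$ units. Suppose $v_j(S)=0$ for $j\in S$ and $1\le v_j(S)\le\bar v$ otherwise. Fix an integer $1\le\ell\le r$ and $\lambda\in(0,1]$ such that
\[
\eta_\lambda:=\frac1{\lambda(n-r-\ell+1)-\ell}\in(0,1).
\]
$(a)$ Let $\lambda=1$. For every array $(\theta_j(S))_{S,\,j\in S}$ with entries in the interval
\[
\Bigl[\frac\ell r\,\bar v\eta_1,\ \frac\ell r(1-\eta_1)\Bigr],
\]
there is a doubly stochastic matrix $K$, indexed by the $r$-subsets, with $(Kv_j)(S)=\theta_j(S)$ whenever $j\in S$.

\noindent$(b)$ Let $\ell=r$ and $a_j\in(0,D]$. There are a symmetric, positive semidefinite, doubly stochastic matrix $K$ and a number $0<U'\le D(1+\lambda)/(1-\eta_\lambda)$ such that
\[
0\le U'(Kv_j)(S)-a_j\le U'\bar v\eta_\lambda\qquad\text{whenever }j\in S .
\]
\end{lemma}

\begin{proof}
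Draw a uniformly random ordered list $L=(i_1,\dots,i_r)$ of distinct units, the reserve. Let $H$ be the other $n-r$ units. The hypothesis implies $|H|\ge\ell$. Given $L$, draw $B$ from $\mathcal D_L=\{B\subseteq H:|B|\le\ell\}$ with probability proportional to $\lambda^{|B|}$. Put
\[
S=S(L,B)=B\cup\{i_1,\dots,i_{r-|B|}\}.
\]
The construction is invariant under relabeling the units, so $S$ is a uniform $r$-subset.

The units $i_1,\dots,i_{r-\ell}$ belong to $S(L,B')$ for every $B'\in\mathcal D_L$. Call the other $G=\ell-|B|$ members of $S\setminus B$ \emph{exposed}. For $1\le b\le\ell$,
\[
\frac{\PP(|B|=b-1)}{\PP(|B|=b)}=\frac b{\lambda(n-r-b+1)}\le\kappa:=\frac\ell{\lambda(n-r-\ell+1)}<1.
\]
Hence $\PP(G\ge g+1)\le\kappa\,\PP(G\ge g)$, and $\E G\le\kappa/(1-\kappa)=\ell\eta_\lambda$. Put $\eta=\E G/\ell\le\eta_\lambda$. Relabeling acts transitively on the pairs $(S,j)$ with $j\in S$. So for every such pair,
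\begin{equation}\label{eq:exposed}
\PP(j\in B\mid S)=\frac\ell r(1-\eta),\qquad\PP(j\text{ is exposed}\mid S)=\frac\ell r\,\eta .
\end{equation}

Suppose that for each $L$ we have a Markov kernel $K_L$ on $\mathcal D_L$ that preserves the law of $B$ given $L$. Draw $B'$ from $K_L(B,\cdot)$, set $S'=S(L,B')$, and define $(Kf)(S)=\E[f(S')\mid S]$. Both $S$ and $S'$ are uniform, so $K$ is doubly stochastic. The two parts use different choices of $K_L$.

\emph{Part $(a)$.} As $K$ ranges over all doubly stochastic matrices, the arrays $((Kv_j)(S))_{S,\,j\in S}$ form a compact convex set. By the separating hyperplane theorem it suffices to find, for each real array $z$, a doubly stochastic $K$ with
\begin{equation}\label{eq:sep}
\sum_S\sum_{j\in S}z_j(S)\bigl((Kv_j)(S)-\theta_j(S)\bigr)\ge0 .
\end{equation}
For each $L$, apply Lemma~\ref{lem:match} to $\mathcal D_L$ with $\sigma(B)=\{j\in B:z_j(S(L,B))<0\}$. Let $K_L$ be the resulting permutation. It preserves the law of $B$, which is uniform because $\lambda=1$. Now fix $j\in S$.

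If $z_j(S)\ge0$, then $j\in B$ implies $j\notin S'$. By \eqref{eq:exposed}, $(Kv_j)(S)\ge(\ell/r)(1-\eta)\ge\theta_j(S)$.

If $z_j(S)<0$, then $j\in S'$ unless $j$ is exposed. By \eqref{eq:exposed}, $(Kv_j)(S)\le(\ell/r)\bar v\eta\le\theta_j(S)$.

So every term in \eqref{eq:sep} is nonnegative.

\emph{Part $(b)$.} Given $L$, we have $\PP(j\in B\mid B\setminus\{j\})\le\lambda/(1+\lambda)$. Let $K_L$ be the kernel from Lemma~\ref{lem:clock} for the functions $B\mapsto v_j(S(L,B))$, $j\in H$, with targets $a_j$, $\delta=1$, and $U=D(1+\lambda)$. The bilinear form $\E[f(S)g(S')]$ is an average over $L$ of symmetric positive semidefinite forms, so $K$ is symmetric and positive semidefinite. Since $\ell=r$, each $j\in S$ is either in $B$ or exposed. In the first case $\E[v_j(S')\mid L,B]=a_j/U$. In the second this expectation lies in $[0,\bar v]$. By \eqref{eq:exposed},
\[
0\le(Kv_j)(S)-(1-\eta)a_j/U\le\bar v\eta .
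\]
Take $U'=U/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
Write $k=\nt$ and $v_j=1-M_j$. We construct debiasing operators and apply Lemma~\ref{lem:transfer}. Recall that a doubly stochastic matrix preserves constants and means and has norm one.

\emph{Part $(i)$.} Apply Lemma~\ref{lem:res}$(a)$ with $n=N$, $r=k$, $\bar v=\bar w+1$, and
\[
\ell=\min\bigl\{k,\lfloor(\nc-\bar w-1)/2\rfloor\bigr\}\ge\min\bigl\{k,(\nc-\bar w)/4\bigr\}.
\]
Then $\ell\ge1$ and $1/\eta_1=\nc-2\ell+1\ge\bar w+2$. The interval in the lemma therefore contains
\[
\theta=\frac\ell k\cdot\frac{\bar w+1}{\bar w+2}\ge\frac{2\ell}{3k}.
\]
Choose $K$ with $(Kv_j)(S)=\theta$ whenever $j\in S$. Then $(I-K)/\theta$ is a debiasing operator with norm at most $2/\theta\le3k/\ell$. For convex weights take $\bar w=k$, and note that $3\max\{1,4p/(1-2p)\}\le6/(1-2p)$.

\emph{Part $(ii)$.} Convexity gives $\sum_jv_j=N$ and $v_j\le\bar v:=k+1$. We proceed in three steps.

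\emph{Step 1: stopping the clocks early.} Run the clock process on $S$, with all targets equal to one, until time $s=1/(1+2p)$. Let $n(u)$ be the number of unrevealed units at time $u$. On each cell, the unrevealed treated units form a uniform subset of the unrevealed units, of a fixed size at most $k$. So every unrevealed clock runs at rate at least $1-k/n(u)$. By \eqref{eq:clock}, the clocks at time $u$ sum to $Nu$.

Suppose $u\le s$ and $n(u')\ge N/2$ for all $u'<u$. At time $u$ the revealed clocks are at least one and the others are at least $(1-2p)u$. Hence
\[
N-n(u)+n(u)(1-2p)u\le Nu ,
\]
which rearranges to
\begin{equation}\label{eq:n}
\frac N{n(u)}\le1+\frac{2pu}{1-u}\le2 .
\end{equation}
By induction over the reveal times, \eqref{eq:n} holds on all of $[0,s]$. For a unit that is unrevealed at time $s$, the shortfall $a_j=1-\mu_j(s)>0$ therefore satisfies
\[
a_j\le1-s+\int_0^s\frac k{n(u)}\,du\le D:=1-s+p+2p^2\log\Bigl(1+\frac1{2p}\Bigr).
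\]
Using $1-s\le2p$ and $\log(1+x)\le\min\{x,\sqrt x\}$, we get
\begin{equation}\label{eq:D}
D\le4p,\qquad s+D\le1+p+2p^{3/2}.
\end{equation}
Let $A_1=\int_0^s(I-\E_u)\,du$. Then $\|A_1\|\le s$ and $\E[A_1f]=0$. For $j\in S$, the value $(A_1M_j)(S)$ is one if $j$ is revealed and $1-a_j$ otherwise.

The remaining operators act separately on each cell at time $s$. The norm of such an operator is the largest of its norms on the cells. Each will annihilate constants and produce functions with mean zero on the cell. Each therefore maps $M_j$ to zero on a cell where $j$ is revealed and treated. Fix a cell with $n\ge N/2$ unrevealed units, of which $r\le k$ are treated. The $a_j$ are constant on it. If $r=0$ we use the zero operator, so assume $r\ge1$.

\emph{Step 2: correcting arbitrary discrepancies.} Let $b_j(S)\in[-\epsilon,\epsilon]$ be given for each $S$ in the cell and each unrevealed $j\in S$, where $\epsilon>0$. Apply Lemma~\ref{lem:res}$(a)$ with $\ell=r$. Since $p\le1/20$,
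\[
(\bar v+1)\eta_1=\frac{k+2}{n-3r+1}\le\frac{3k}{0.35N}<\frac12 ,
\]
so the interval in the lemma has length at least $1/2$. Choose arrays $\theta^0,\theta^1$ in that interval with $\theta^0-\theta^1=b/(2\epsilon)$, and let $K^0,K^1$ be the corresponding matrices. The operator $A[b]=2\epsilon(K^1-K^0)$ satisfies
\[
\|A[b]\|\le4\epsilon,\qquad(A[b]M_j)(S)=b_j(S)\quad\text{for unrevealed }j\in S.
\]
With $b=a$ and $\epsilon=D$, we find that $A_1+A[a]$ is a debiasing operator with norm at most $s+4D\le1+16p$.

\emph{Step 3: the sharp first-order term.} If $p>1/100$, then $16p\le p+200p^{3/2}$ and we are done. Otherwise apply Lemma~\ref{lem:res}$(b)$ on the cell with $\lambda=\sqrt p$. Here
\[
1/\eta_\lambda\ge N\sqrt p\,\bigl(\tfrac12-2p-\sqrt p\bigr)\ge N\sqrt p/3 .
\]
Since $1/N\le p$ and $\bar v\le2Np$, this gives $\eta_\lambda\le3\sqrt p$ and $\bar v\eta_\lambda\le6\sqrt p$. Let $A_2=U'(I-K)$. The spectrum of $K$ lies in $[0,1]$, so
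\[
\|A_2\|\le U'\le D\,\frac{1+\sqrt p}{1-3\sqrt p}\le D(1+6\sqrt p)\le D+24p^{3/2}.
\]
For unrevealed $j\in S$ we have $(A_2M_j)(S)=a_j+b_j(S)$, where $0\le b_j(S)\le6\sqrt p\,U'\le40p^{3/2}$. Apply Step 2 to this $b$ with $\epsilon=40p^{3/2}$. Then $A_1+A_2-A[b]$ is a debiasing operator. By \eqref{eq:D}, its norm is at most
\[
s+D+24p^{3/2}+160p^{3/2}\le1+p+200p^{3/2}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:dual}
Consider any design and any weighting estimator with $M_0=0$. Fix a set $J$ of units, and let $z(S)\in\mathbb R^J$ vanish outside $S$. Put $\Gamma=\mathrm{Cov}(z)$ and $Q=\E[M_JM_J^\top]$, where $M_J=(M_j)_{j\in J}$. If an unbiased estimator satisfies \eqref{eq:price}, then
\[
\E\sum_{j\in J}z_j\le C\,\tr\bigl[(\Gamma^{1/2}Q\Gamma^{1/2})^{1/2}\bigr].
\]
\end{lemma}

\begin{proof}
Set $Y_j(1)=0$ for all $j$, and $y_j=0$ for $j\notin J$. Draw $y_J\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, independently of $S$ and of any randomization in $\tilde\tau$. The error is $\tilde e=\tilde\tau+\sum_{j\in S}y_j$, and \eqref{eq:price} gives $\E\tilde e^2\le C^2\tr(Q\Sigma)$.

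Given $S$, the centered Gaussian variable $\zeta=z^\top\Sigma^{-1}y_J$ has covariance $z_j$ with $y_j$. It is therefore independent of the control outcomes, and hence of $\tilde\tau$. So $\E[\tilde e\zeta]=\E\sum_jz_j$. Unbiasedness gives $\E[\tilde e\mid y]=0$, so we may replace $z$ by $z-\E z$ in $\zeta$ without changing $\E[\tilde e\zeta]$. By the Cauchy--Schwarz inequality,
\[
\E\sum_jz_j\le C\sqrt{\tr(Q\Sigma)\tr(\Gamma\Sigma^{-1})}.
\]
The right side only increases if $Q$ and $\Gamma$ are replaced by $Q_\epsilon=Q+\epsilon I$ and $\Gamma_\epsilon=\Gamma+\epsilon I$. Let $F=(\Gamma_\epsilon^{1/2}Q_\epsilon\Gamma_\epsilon^{1/2})^{1/2}$ and choose $\Sigma=\Gamma_\epsilon^{1/2}F^{-1}\Gamma_\epsilon^{1/2}$. Both traces then equal $\tr F$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We adapt the large-bias example in Section~3.2 of \citet{bisw}. Let $J=\{1,\dots,m\}$, and take $m$ pre-treatment periods with $Y_{jt}=1\{j=t\}$. The SC objective equals $|S\cap J|+\sum_{j\in J\setminus S}w_j^2$. Whenever some control lies outside $J$, SC therefore gives no weight to the controls in $J$. In that case $M_J=x$, the indicator vector of $S\cap J$.

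Take $z=x$ in Lemma~\ref{lem:dual}, and write $X=|S\cap J|$, so that $\E X=mp$. By exchangeability, $\Gamma$ and $Q_0=\E[xx^\top]$ both have the eigenvalue $\nu=\PP(1\in S,\,2\notin S)$ on the orthogonal complement of $\mathbf 1$. Their eigenvalues on $\mathbf 1$ are $\var(X)/m$ and $\E[X^2]/m$. Thus
\begin{equation}\label{eq:F}
\tr\bigl[(\Gamma^{1/2}Q_0\Gamma^{1/2})^{1/2}\bigr]=(m-1)\nu+\frac{\sqrt{\var(X)\,\E[X^2]}}m .
\end{equation}

For $(i)$, fix $m$ and let $N\to\infty$. We have $M_J=x$ outside an event of probability $p^{N-m}$, and always $|M_j|\le N$. So $Q\to Q_0$. Here $\nu=p(1-p)$, and \eqref{eq:F} equals $mp(1-p)+O(\sqrt m)$. Letting $m\to\infty$ shows that the supremum is at least $1/(1-p)$. Theorem~\ref{thm:b} gives the reverse inequality.

For $(ii)$, take $m=\nc-1$. There are $\nt+1$ units outside $J$, so one of them is always a control, and $Q=Q_0$. Now $\nu=p(1-p)N/(N-1)$, so $(m-1)\nu\le mp(1-p)$. The variance of a hypergeometric variable is at most its mean, so $\var(X)=\var(|S\setminus J|)\le(\nt+1)p$. Also $\E[X^2]\le\nt mp$. Hence \eqref{eq:F} is at most $mp(1-p)+p(\nt+1)/\sqrt m$. Dividing $mp$ by this quantity gives the claim.
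\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:musc}]
A perfect pre-treatment fit is feasible for every unit. Since the $\beta_t$ span $\mathbb R^R$, any SC solution reproduces the loading of the treated unit. So SC has zero error, and by Theorem~\ref{thm:one} so does EDSC.

Now let $W$ be the weight matrix of an unbiased estimator with convex weights. Unbiasedness for all $y$ forces $\E M_j=0$ for every $j$, so $W$ is doubly stochastic. Put $r_i=\gamma_i-\sum_jW_{ij}\gamma_j$. Averaged over $\beta$, the mean squared error is $\E[M_0^2]+N^{-1}\sum_i|r_i|^2$. Since $W$ is doubly stochastic,
\begin{equation}\label{eq:dir}
\sum_i(\gamma_i-\bar\gamma)^\top r_i=\frac12\sum_{i,j}W_{ij}|\gamma_i-\gamma_j|^2\ge\frac12\sum_i\min_{j\ne i}|\gamma_i-\gamma_j|^2 .
\end{equation}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The same identity verifies the MUSC weights in Section~\ref{sec:ex}. Unit 3 both gives and receives total weight one, so the middle expression in \eqref{eq:dir} is at least one. Hence $\sum_ir_i^2\ge1/4$, and the stated weights attain this value. The EDSC weights there follow from \eqref{eq:closed} with $d=(15,15,20,15,15)/16$.

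\end{document}
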